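# PEAK ESTIMATION WHEN MEASUREMENTS CANNOT GO BACK IN TIME

Claude

*Autonomous unpublished manuscript*

Location and size of the peak of a regression function $g$ are estimated from $n$ measurements with normal errors. Each site of measurement may depend on the earlier outcomes but, as in a longitudinal study, the sites must be nondecreasing. Suppose that $|g''|\le L$ and that $g$ falls off from an interior peak at least like a parabola of curvature $\kappa<L$, with $\kappa$ and $L$ known. The minimax rates are shown to be $n^{-1/(4+D)}$ for the location and $n^{-2/(4+D)}$ for the size. Here $D=0$ if $L\le3\kappa$. Otherwise $D$ is the dimension of an explicit Cantor set, and it increases from 0 to 1 with $L/\kappa$. Every exponent strictly between those of fixed designs and of unrestricted sequential designs therefore occurs under the same degree of smoothness. When a higher derivative is also bounded by a known constant, not smaller than $L$, the order of both risks is determined uniformly in that constant.

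*AMS subject classifications.* 62G08, 62L05, 62C20.

*Key words and phrases.* Size and location of peaks, longitudinal design, sequential design, minimax lower bound, Cantor set.

**1. Introduction.** The time and the height of the peak of a curve are often its most useful summaries. Longitudinal studies, for instance of hormone levels, motivated Müller (1989) to estimate these two quantities jointly in the model

$$y_i=g(x_i)+\varepsilon_i,\qquad 0\le x_1\le x_2\le\cdots\le x_n\le1. \tag{1.1}$$

For $g\in\mathscr C^{k+1}$ and an essentially equidistant design, he showed that kernel estimators with estimated bandwidths have the same limit law as those with optimal bandwidths. The rates are $n^{-k/(2k+3)}$ for the location and $n^{-k/(2k+1)}$ for the size. A kernel of higher order improves the second rate to $n^{-(k+1)/(2k+3)}$, and these are then the minimax rates for sites fixed in advance. See the account in Belitser, Ghosal and van Zanten (2012), and compare Hasminskii (1979) for densities and Akhavan, Gogolashvili and Tsybakov (2022) for random designs.

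Better rates require that the sites be adapted to the data as well. Sequential designs, which go back to Kiefer and Wolfowitz (1952), give the optimal rate $n^{-k/(2k+2)}$ for the location [H. Chen (1988), Polyak and Tsybakov (1990)]. For the size they give $n^{-1/2}$ [Mokkadem and Pelletier (2007), Belitser, Ghosal and van Zanten (2012)]. Sequential designs for more general nonconcave functions are studied by Wang, Balakrishnan and Singh (2018) and Paquier, Tsybakov, Portier and Kalan (2026). All these designs may return to a region after having explored it. This is impossible if $x$ is time, since a peak that has been recognized is already over.

We determine how far the fixed design rates can be improved when the sites are chosen sequentially and the ordering in (1.1) is kept. Assume normal errors, $|g''|\le L$, and $g(\theta)-g(x)\ge\kappa(x-\theta)^2/2$ for an interior peak $\theta$, where $\kappa<L$ are known. The exponents of the minimax rates then depend on $L/\kappa$. The unrestricted sequential rates are attainable if and only if $L/\kappa\le3$. For $L/\kappa=8$ the rates for location and size are $n^{-2/9}$ and $n^{-4/9}$. As $L/\kappa\to\infty$, the exponents approach the fixed design values $1/5$ and $2/5$. We also obtain matching bounds when a higher derivative is bounded.

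The closest earlier work concerns cumulative regret for bandits with monotone actions. N. Chen (2021) and Jia, Li and Ravi (2021) showed that, for unimodal Lipschitz functions, monotonicity raises the regret from $n^{2/3}$ to $n^{3/4}$, up to logarithms. Salem, Gupta and Kamble (2021) showed that it costs at most logarithmic factors for smooth, strongly concave functions. From the first two papers we take the idea of alternatives with a common initial segment, and from the third the use of lagged measurements. The refinement of a dyadic partition is also standard; see Bubeck, Munos, Stoltz and Szepesvári (2011). The threshold $L/\kappa=3$, the exponents beyond it and the extremal problem that determines them appear to be new.

Section 2 gives the definitions and explains the role of the Cantor set. The results are stated in Section 3. Section 4 solves the extremal problem and proves the lower bounds. A procedure that attains them is constructed in Section 5.

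**2. Ordered designs and false peaks.** In a *sequential design*, each site $x_i\in[0,1]$ is a measurable function of $y_1,\dots,y_{i-1}$ and of a random variable independent of the errors. The design is *ordered* if $x_1\le\cdots\le x_n$ for all outcomes. As in (1.1), several measurements may be taken at one site.

Fix an integer $k\ge1$ and constants $0<\kappa<L$, and let $I=[1/4,3/4]$. For $0<w\le1$, let $\mathscr G_k(w)$ be the class of all $g\in\mathscr C^{k+1}([0,1])$ such that

$$|g''|\le L,\qquad |g^{(k+1)}|\le Lw^{1-k}, \tag{2.1}$$

and such that, for some $\theta\in I$,

$$g(\theta)-g(x)\ge\tfrac12\kappa(x-\theta)^2,\qquad 0\le x\le1. \tag{2.2}$$

Condition (2.2) is a uniform version of Müller's assumption of a unique maximum with $g''(\theta)<0$. For $k\ge2$, the curvature can change appreciably over distances of order $w$. The class $\mathscr G_1=\mathscr G_1(w)$ does not depend on $w$. Writing $M=g(\theta)$, we study

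$$R_{\rm loc}=\inf\sup_{g\in\mathscr G_k(w)}\big(E_g(\hat\theta-\theta)^2\big)^{1/2},\qquad R_{\rm size}=\inf\sup_{g\in\mathscr G_k(w)}\big(E_g(\hat M-M)^2\big)^{1/2}.$$

Unless stated otherwise, the infima are over all ordered designs and all estimators.

Put $\lambda=L/\kappa$ and $c=2/(\lambda-1)$. If $\lambda\le3$, let $D=0$. If $\lambda>3$, let

$$r=\frac{\sqrt{\lambda+1}-2}{2\big(\sqrt{\lambda+1}-1\big)},\qquad D=\frac{\log2}{\log(1/r)}. \tag{2.3}$$

In the latter case $0<r<1/2$, and direct substitution gives

$$(1-2r)^2=c\,(1-2r^2). \tag{2.4}$$

Thus $D$ is the dimension of the symmetric Cantor set with ratio $r$.

The following informal argument indicates why this number appears. Call $t$ a *false peak* of a curve if the part of the curve before $t$ has an admissible continuation with its peak at $t$. An observer arriving at $t$ must measure as if $t$ were the peak. Two false peaks at distance $d$ differ in height by at most $Ld^2/4$, since both are critical points. By (2.2) they also differ by at least $cLd^2/4$. These requirements are compatible only if $\lambda\ge3$. We shall see that they allow of order $h^{-D}$ false peaks at mutual distances at least $h$, and no more. Accuracy $h^2$ for the size costs about $h^{-4}$ measurements at each of them, which suggests $n\approx h^{-4-D}$.

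**3. The minimax rates.** We use the following assumption.

ASSUMPTION A. The errors $\varepsilon_i$ are independent $\mathscr N(0,\sigma^2)$ variables with $\sigma>0$. The constants $k$, $\kappa$, $L$ and $w$ are known.

The notation $a\asymp b$ means that $C^{-1}\le a/b\le C$ for all $n\ge n_0$. Here $C$ and $n_0$ depend on $k$, $\kappa$, $L$ and $\sigma$, but not on $w$.

THEOREM. *Let Assumption* A *hold, with $0<\kappa<L$ and $0<w\le1$.*

(a) *If $k=1$, or if $k\ge2$ and $nw^{4+D}\le1$, then*

$$R_{\rm loc}\asymp n^{-1/(4+D)},\qquad R_{\rm size}\asymp n^{-2/(4+D)}. \tag{3.1}$$

*For $k=1$, the lower bounds hold already for the unimodal $\mathscr C^\infty$ curves in $\mathscr G_1$.*

(b) *If $k\ge2$ and $nw^{4+D}\ge1$, then*

$$R_{\rm loc}\asymp w^{-(k-1)/(k+1)}\,(nw^D)^{-k/(2k+2)},\qquad R_{\rm size}\asymp(nw^D)^{-1/2}. \tag{3.2}$$

(c) *If all sequential designs are admitted, then* (a) *and* (b) *hold with $D$ replaced by* 0.

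Unimodal means nondecreasing before $\theta$ and nonincreasing after it. The powers of $n$ in (c) are the familiar sequential ones. That part is included so that the two kinds of design can be compared on the same classes. The proof of the upper bounds needs only that the errors are i.i.d. and centered, with a finite eighth moment.

The dimension in (2.3) increases continuously from 0 to 1 on $3<\lambda<\infty$. This gives the first consequence; see also Table 1.

COROLLARY 1. *Under Assumption* A, *ordered designs attain the rates of unrestricted sequential designs on $\mathscr G_1$ if and only if $L\le3\kappa$. For every $\alpha\in(1/5,1/4)$ there is exactly one value of $L/\kappa$ for which $R_{\rm loc}\asymp n^{-\alpha}$ and $R_{\rm size}\asymp n^{-2\alpha}$ on $\mathscr G_1$.*

TABLE 1

*Exponents of $1/n$ in* (3.1). *The middle-thirds Cantor set corresponds to $L/\kappa=15$.*

| $L/\kappa$ | $\le3$ | 4 | 8 | 15 | 99 | $\to\infty$ |
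|---|---|---|---|---|---|---|
| $D$ | 0 | 0.295 | 1/2 | 0.631 | 0.855 | 1 |
| Location | 1/4 | 0.233 | 2/9 | 0.216 | 0.206 | 1/5 |
| Size | 1/2 | 0.466 | 4/9 | 0.432 | 0.412 | 2/5 |

For $k\ge2$ and fixed $w$, ordered designs do reach the sequential powers of $n$. A comparison of (b) and (c) shows that $D$ then determines the loss in sample size.

COROLLARY 2. *Let Assumption* A *hold, with $k\ge2$ and $nw^{4+D}\ge1$. For both location and size, the minimax risk with $n$ ordered measurements has the same order as that with $\lceil nw^D\rceil$ unrestricted sequential measurements.*

**4. Auxiliary results and proof of the lower bounds.** Dividing the data by $L$, we assume from now on that $L=1$. Then $\kappa=1/\lambda$ and $c=2\kappa/(1-\kappa)$. The letter $C$ denotes positive constants that do not depend on $n$, $w$ or $g$. We begin with the inequalities for heights mentioned in Section 2.

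LEMMA 1. *Let $g\in\mathscr G_k(w)$ and $s\in[0,1]$.*

(i) *If $s<t\le1$, then $g(t)-g(s)\le\frac14(t-s)^2+\frac12(t-s)\big(|g'(s)|+|g'(t)|\big)$.*

(ii) *If $0\le\theta-s\le(1-\kappa)/4$, then $M-g(s)\ge\frac c4(\theta-s)^2-\frac c2(\theta-s)|g'(s)|$.*

(iii) *If $k\ge2$, there is $\eta=\eta(k,\kappa)>0$ such that $g'(s)\ge\kappa(\theta-s)/2$ whenever $0\le\theta-s\le3\eta w$.*

PROOF. For (i), expand $g((s+t)/2)$ about $s$ and about $t$.

For (ii), put $d=\theta-s$ and $u=cd/2$. Then $d+u=d/(1-\kappa)\le1/4$, so that $s-u\ge0$. By (2.2) and Taylor's formula,

$$M\ge g(s-u)+\tfrac12\kappa(d+u)^2\ge g(s)-u|g'(s)|-\tfrac12u^2+\tfrac12\kappa(d+u)^2.$$

The last two terms add up to $cd^2/4$.

For (iii), we have $|g'''|\le C/w$. This is part of (2.1) if $k=2$. If $k>2$, apply to $f=g''$ the standard interpolation inequality $\|f'\|_\infty\le C(w^{-1}\|f\|_\infty+w^{k-2}\|f^{(k-1)}\|_\infty)$ on intervals of length $w$. Since $g'(\theta)=0$ and $g''(\theta)\le-\kappa$, the assertion follows. □

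The next two lemmas bound the number of points whose heights obey such inequalities. The first expresses that an even split is extremal.

LEMMA 2. *Let $\lambda>3$, $u,v>0$ and $T_*=(u^D+v^D)^{1/D}$. Then*

$$(T_*-u-v)^2\le c\,(T_*^2-u^2-v^2).$$

PROOF. For $a>1$ let $\phi_a(x)=1-x^a-y^a$, where $y=1-x$. For $0<x<1/2$,

$$\frac{a\,\phi_a(x)}{\phi_a'(x)}=\frac{1-x^a-y^a}{y^{a-1}-x^{a-1}}=x+\frac{y^{-(a-1)}-1}{1-(x/y)^{a-1}}.$$

In the last fraction the numerator is convex in $a$ and the denominator is concave. Both are positive for $a>1$ and vanish at $a=1$, so the fraction increases with $a$.

Put $p=1/D>1$. Comparing $a=p$ with $a=2p$ gives $\phi_{2p}'/\phi_{2p}\le2\phi_p'/\phi_p$. Hence $\phi_p^2/\phi_{2p}$ increases on $(0,1/2]$. Its value at $1/2$ is $c$, by (2.4) and $2^{-p}=r$. Now take $x=(\min(u,v)/T_*)^D$. □

Let $\gamma=1/2$ if $\lambda>3$, and $\gamma=0$ otherwise.

LEMMA 3. *Let $A\ge1$, let $t_1<\cdots<t_N$ be integers and let $z_1,\dots,z_N$ be real numbers. Suppose that for all $i<j$, with $m=t_j-t_i$,*

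$$cm^2-Am^{1+\gamma}\le z_j-z_i\le m^2+Am^{1+\gamma}. \tag{4.1}$$

*Then $N\le C(1+t_N-t_1)^D$, where $C$ depends only on $c$ and $A$.*

PROOF. First let $\lambda\le3$, so that $c\ge1$. For $1<i<N$ put $u=t_i-t_1$ and $v=t_N-t_i$. By (4.1), $(u+v)^2\le u^2+v^2+2A(u+v)$, whence $\min(u,v)\le2A$. Thus $N\le4A+2$.

Now let $\lambda>3$, so that $c<1$, and let $N\ge2$. We replace the points by a shortest configuration with similar properties, and show that this configuration is a binary tree. The uncrossing argument in Step 2 is standard in combinatorial optimization [Edmonds (1970)]. Binary trees arise in a similar way from linear constraints in Loday (2004).

*Step 1. A relaxed problem.* An *arrangement* consists of $N$ unit intervals, called blocks, separated by gaps of lengths $\ell_1,\dots,\ell_{N-1}\ge0$. A *run* $W$ is a nonempty set of consecutive blocks. Its span $T(W)$ is the length of its convex hull.

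Consider the blocks $[2t_i,2t_i+1]$. Adding the upper bounds in (4.1) over consecutive points and using the lower bound gives

$$\sum_{i\le p<j}(t_{p+1}-t_p)^2\ge cm^2-2Am^{3/2}.$$

For a run with at least two blocks and span $T$, the sum of the squared gaps is therefore at least $\max(1,cT^2-A'T^{3/2})$, where $A'=8A+4$. Put

$$f(T)=\frac{cT^2}{1+BT^{-1/2}},\qquad B=(2A'/c)^5.$$

Since $f'(T)=c(2T+\frac52BT^{1/2})(1+BT^{-1/2})^{-2}$, the function $f$ is increasing and strictly convex. Moreover, $f(T)/T$ is strictly increasing, and

$$\tfrac12cT^{3/2}\min(B,T^{1/2})\le cT^2-f(T)\le cBT^{3/2}. \tag{4.2}$$

If $T^{1/2}\ge2A'/c$, then $f(T)\le cT^2-A'T^{3/2}$. Otherwise $f(T)\le cT^{5/2}/B\le1$.

Let $S(W)$ be $f(1)$ times the number $|W|$ of blocks in $W$, plus the sum of the squared gaps inside $W$. Call an arrangement *admissible* if $S(W)\ge f(T(W))$ for every run. We have shown that the blocks $[2t_i,2t_i+1]$ form an admissible arrangement. By compactness there is an admissible arrangement of least total span. Fix one. Its span is at most $2(t_N-t_1)+1$, and all its gaps are positive because $2f(1)<f(2)$.

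*Step 2. The tree.* Call a run *tight* if $S(W)=f(T(W))$. Single blocks are tight.

Two tight runs $W_1,W_2$ with a common block must be nested. Indeed, for each of $S$ and $T$, the values at $W_1\cup W_2$ and $W_1\cap W_2$ have the same sum as the values at $W_1$ and $W_2$. If the runs were not nested, strict convexity would give

$$f(T(W_1\cup W_2))+f(T(W_1\cap W_2))>S(W_1\cup W_2)+S(W_1\cap W_2),$$

contrary to admissibility.

Let $W$ have at least two blocks, and let it be either tight or the full run. Its maximal tight proper subruns partition it. Suppose that there are three or more of them. Choose two of the gaps separating them, of lengths $\ell_p\ge\ell_q>0$. A tight run containing either gap must contain $W$, and hence both gaps.

Increase $\ell_p$ and decrease $\ell_q$ slightly, keeping $\ell_p^2+\ell_q^2$ fixed. This decreases $\ell_p+\ell_q$. For every tight run, $S$ is unchanged and $T$ does not increase. The other constraints are strict and survive a small change. This contradicts minimality, so $W$ splits into exactly two tight runs. The full run is itself tight, since otherwise the gap between its two parts could be shortened.

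*Step 3. Counting.* Let a tight run of span $T$ split into tight runs of spans $u\ge v$ and a gap of length $\ell$. Then

$$T=u+v+\ell,\qquad \ell^2=f(T)-f(u)-f(v).$$

Since $f(v)\le v^2$ and $f(u)\le uf(T)/T$,

$$(T-u)^2\ge\ell^2+v^2\ge f(T)-f(u)\ge(T-u)\frac{f(T)}T\ge(T-u)\frac{cT}{1+B}.$$

Thus $v\le u\le qT$, where $q=1-c/(1+B)<1$.

Define the quadratic polynomial $\Pi(x)=(x-u-v)^2-c(x^2-u^2-v^2)$. By (4.2),

$$\Pi(T)\ge-cBT^{3/2}. \tag{4.3}$$

As $u^2+v^2\le qT^2$, this implies $\ell\ge T/C$ for all $T$ above a constant $T_0$.

The polynomial $\Pi$ has leading coefficient $1-c$. It is nonpositive at $u+v$ and, by Lemma 2, at $T_*$. Hence, if $T<T_*$,

$$\Pi(T)\le-(1-c)\,\ell\,(T_*-T).$$

With (4.3) this gives $T_*\le T+CT^{1/2}$ for $T\ge T_0$. For $T<T_0$ the same bound follows from $T_*\le2^{1/D}T$. Consequently, for some constant $C_0$,

$$u^D+v^D\le T^D\exp(C_0T^{-1/2}).$$

Put $C'=C_0/(q^{-1/2}-1)$. We claim that every tight run of span $T$ has at most $T^D\exp\{C'(1-T^{-1/2})\}$ blocks. This is true of a single block. The induction step is

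$$(u^D+v^D)\exp\{C'(1-(qT)^{-1/2})\}\le T^D\exp\{C'(1-T^{-1/2})\}.$$

Applying the claim to the full run proves the lemma. □

We next construct curves with this many false peaks. For $\lambda>3$, start from $I$ and repeatedly replace each interval by its two end subintervals of relative length $r$. Call $I$ and the intervals so obtained *basic*. Let $\mathcal E$ be the resulting Cantor set, and let

$$G(x)=\int_0^x\operatorname{dist}(u,\mathcal E)\,du,\qquad x\in\mathbb R.$$

LEMMA 4. *For all $z\in\mathcal E$ and $x\le z$, we have $G(z)-G(x)\ge\kappa(z-x)^2/2$.*

PROOF. For $a\le z$ in $\mathcal E$, put $F(a,z)=4(G(z)-G(a))-c(z-a)^2$. We first show that $F\ge0$.

Across a gap of $\mathcal E$ of length $\ell$, the function $4G$ increases by $\ell^2$. Across a basic interval of length $T$ it therefore increases by $\sum_{j\ge0}2^j(1-2r)^2r^{2j}T^2$, which equals $cT^2$ by (2.4). So $F(a,z)=0$ if $[a,z]$ is basic.

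Let $F_0\le0$ be the minimum of $F$. If $a$ and $z$ lie in the same half of $\mathcal E$, self-similarity gives $F(a,z)\ge r^2F_0$. Otherwise let $(a',z')$ be the central gap, of length $\ell$, and put $u=a'-a$ and $v=z-z'$. Then

$$F(a,z)=F(a,a')+F(z',z)+\big[\ell^2-c\{\ell^2+2\ell(u+v)+2uv\}\big].$$

The bracket decreases in $u$ and $v$. It vanishes when $[a,z]=I$, because the three values of $F$ then vanish. Hence it is nonnegative, and $F(a,z)\ge2r^2F_0$. It follows that $F_0\ge2r^2F_0$, and so $F_0=0$.

Now let $x\le z$, and let $a$ be the first point of $\mathcal E$ in $[x,\infty)$. Suppose that $x\in\mathcal E$, or that $x$ lies to the left of $I$ or in the closed right half of a gap. Then $G(a)-G(x)=(a-x)^2/2$. By $F\ge0$ and the Cauchy–Schwarz inequality,

$$G(z)-G(x)\ge\frac\kappa2\left\{\frac{(z-a)^2}{1-\kappa}+\frac{(a-x)^2}\kappa\right\}\ge\frac\kappa2(z-x)^2.$$

On the left half of a gap, $G(z)-G(x)-\kappa(z-x)^2/2$ is concave in $x$ and nonnegative at both ends. This completes the proof. □

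The function $G$ has to be smoothed without changing $\kappa$ or $L$, since a change in their ratio would alter the exponent. Put $\mu=(1+\kappa)/2$.

LEMMA 5. *Let $\lambda>3$. There is $w_0>0$ such that, for every $w\le w_0$, one can find $b\in[w,Cw]$, $N\ge w^{-D}/C$ disjoint intervals $J_j=[\theta_j-b,\theta_j+b]\subset I$, and $\mathscr C^\infty$ functions $g_0,g_1,\dots,g_N$ with the following properties for $1\le j\le N$.*

(i) *$g_j=g_0$ on $[0,\theta_j+b]$.*

(ii) *$g_j\in\mathscr G_k(w)$, with its peak at $\theta_j$.*

(iii) *$g_j+\chi\in\mathscr G_k(w)$ for every $\mathscr C^\infty$ function $\chi$ supported in $J_j$ such that*

$$\chi(\theta_j)\ge0,\qquad|\chi''|\le(1-\kappa)/2,\qquad|\chi^{(k+1)}|\le w^{1-k}. \tag{4.4}$$

*There is a second such family in which all the curves $g_j+\chi$ are unimodal and* (i) *is replaced by*

(i′) *$g_j=g_0$ on $[0,\theta_j-b]$, and $|g_j-g_0|\le4b^2$ on $J_j$.*

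PROOF. Let $K$ be a symmetric $\mathscr C^\infty$ probability density supported in $[-1,1]$. Put

$$b=w\max(1,\|K^{(k-1)}\|_1),\qquad K_b=b^{-1}K(\cdot/b),\qquad H=48b/(r\kappa^2).$$

Let $a_1,\dots,a_N$ be the right endpoints of the gaps of $\mathcal E$ of length at least $H$, and put $\theta_j=a_j-2b$. For each $i\ge0$ there are $2^i$ gaps of length $(1-2r)r^i/2$. Hence $N\ge w^{-D}/C$ when $w$ is small. The intervals $J_j$ lie in different gaps.

Define

$$\Lambda(d)=\max\{\mu(d-2b),\,d-4b\},\qquad\psi_0(x)=\Lambda(\operatorname{dist}(x,\mathcal E)).$$

For the second family replace $\Lambda$ by $\max(\Lambda,0)$. For $j\ge1$, let $\psi_j(x)=\psi_0(x)$ if $x\le\theta_j$, and $\psi_j(x)=\mu(\theta_j-x)$ if $x\ge\theta_j$. Finally, put

$$g_j(x)=\int_0^x(\psi_j*K_b)(u)\,du,\qquad0\le j\le N.$$

Each $\psi_j$ is Lipschitz with constant 1. Therefore $|g_j''|\le1$ and $|g_j^{(k+1)}|\le\|K^{(k-1)}\|_1b^{1-k}\le w^{1-k}$.

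In the first family, $\Lambda(d)=\mu(d-2b)$ for $0\le d\le4b$. Hence $\psi_j=\psi_0$ up to $\theta_j+2b$, which gives (i). In the second family, $\psi_j=\psi_0$ up to $\theta_j$. Together with the bound on the second derivatives, this gives (i′).

Fix $j\ge1$ and write $a=a_j$. In both families, $\psi_j(x)=\mu(\theta_j-x)$ for $x\ge\theta_j-2b$, and $\psi_j$ has slope at most $-\mu$ for $x\ge a-H/2$. Consequently

$$g_j'(x)=\mu(\theta_j-x)\quad(x\ge\theta_j-b),\qquad g_j''(x)\le-\mu\quad(x\ge a-H/4). \tag{4.5}$$

Next consider $x\le a-H/4$, and put $T=a-x$. The point $a$ is the left endpoint of a basic interval of length at least $rH$. It is therefore also the left endpoint of one whose length $H'$ lies in $[r\kappa H/4,\kappa H/4]$. Apply Lemma 4 with $z=a+H'$. Since $G(z)-G(a)\le H'^2/2$ and $H'\le\kappa T$,

$$G(a)-G(x)\ge\tfrac12\kappa(T+H')^2-\tfrac12H'^2\ge\tfrac12\kappa T^2+\tfrac12\kappa H'T\ge\tfrac12\kappa T^2+6bT.$$

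To the left of $\theta_j$ we have $g_j'\ge\psi_j-b\ge G'-5b$. Also $G(a)-G(\theta_j)=2b^2\le bT$. Thus

$$g_j(\theta_j)-g_j(x)\ge\tfrac12\kappa(a-x)^2,\qquad x\le a-H/4. \tag{4.6}$$

Let $g=g_j+\chi$, with $\chi$ as in (iii). By (4.4) and (4.5), $g$ satisfies (2.1), and $g''\le-\kappa$ on $[a-H/4,1]$. Also $g'$ has a zero $\theta$ in $J_j$, since it has opposite signs at the ends of $J_j$. So (2.2) holds on $[a-H/4,1]$. For smaller $x$ it follows from (4.6), because $g(\theta)\ge g(\theta_j)\ge g_j(\theta_j)$ and $x\le\theta\le a$. This proves (iii), and the choice $\chi=0$ gives (ii).

In the second family, $g'\ge0$ up to $\theta_j-b$ and $g$ is concave afterwards. Hence $g$ is unimodal. □

Before proving the theorem we reduce it to a single form. Let $w_n=n^{-1/(4+D)}$. For $w\le w_n$ we have $\mathscr G_k(w_n)\subset\mathscr G_k(w)\subset\mathscr G_1$, and (3.2) coincides with (3.1) at $w=w_n$. It therefore suffices to treat $w_n\le w\le1$, with $w=w_n$ if $k=1$. Define $\delta$ and $h$ by

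$$\delta=(nw^D)^{-1/2}=h^{k+1}w^{1-k}. \tag{4.7}$$

Then $h\le w$ and $\delta\le h^2$, with equality in both if $w=w_n$. Both $\delta$ and $h$ tend to zero uniformly in $w$. The assertion to be proved is

$$R_{\rm loc}\asymp\delta/h,\qquad R_{\rm size}\asymp\delta. \tag{4.8}$$

For part (c) the same reduction applies, with $D=0$ throughout.

PROOF OF THE LOWER BOUNDS. Fix a design, and let $P_g$ be the law of the data. By the chain rule, the Kullback–Leibler divergence is

$$\mathrm{KL}(P_f,P_g)=\frac1{2\sigma^2}\,E_f\sum_{i=1}^n\big(f(x_i)-g(x_i)\big)^2. \tag{4.9}$$

We use two standard facts [Tsybakov (2009), Chapter 2]. The total variation distance is at most $(\mathrm{KL}/2)^{1/2}$. If two laws are at total variation distance at most $1/2$ and their parameters differ by $\Delta$, then every estimator has root mean squared error at least $\Delta/8$ under one of them.

Let the design be ordered, with $\lambda>3$ and $w\le w_0$. Take the first family of Lemma 5, and let $n_j$ be the number of measurements in $J_j$. Since $\sum_jn_j\le n$, there is a $j$ with

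$$E_{g_0}n_j\le Cnw^D. \tag{4.10}$$

Run the design under $g_0$ and under $g_j$ with the same errors and the same randomization. By (i), the two runs coincide until a site beyond $J_j$ is chosen. After that neither run can return to $J_j$. Hence $E_{g_j}n_j=E_{g_0}n_j\le C\delta^{-2}$.

Let $\varphi\in\mathscr C^\infty$ be supported in $[-1/4,1/4]$, with $\varphi(0)=\varphi'(0)=1$. Put

$$\chi(x)=\epsilon\,\delta\,\varphi\big((x-\theta_j)/h\big),\qquad g^*=g_j+\chi.$$

For a sufficiently small constant $\epsilon>0$, condition (4.4) follows from (4.7) and $\delta\le h^2$. The size of the peak of $g^*$ exceeds that of $g_j$ by at least $\epsilon\delta$. The locations differ by at least $\epsilon\delta/h$, since $(g^*)'(\theta_j)=\epsilon\delta/h$ and $|(g^*)''|\le1$. By (4.9), $\mathrm{KL}(P_{g_j},P_{g^*})\le C\epsilon^2$. Taking $\epsilon$ small gives both lower bounds in (4.8).

If $\lambda\le3$, if $w>w_0$, or if we are in case (c), then $n\le C\delta^{-2}$. In these cases take $\theta_j=1/2$ and replace $g_j$ by the parabola $-\mu(x-1/2)^2/2$. Both it and its perturbation $g^*$ are concave members of $\mathscr G_k(w)$. The same argument applies to every sequential design, using only that there are $n$ measurements.

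It remains to treat unimodal curves when $k=1$ and $\lambda>3$. As $\mathscr G_1$ does not depend on $w$, we may now take $w=h=\epsilon'w_n$ and $\delta=w^2$, with a small constant $\epsilon'>0$. Use the second family of Lemma 5, choose $j$ as in (4.10), and define $g^*$ as before.

Let $f$ equal $g_0$ on $[0,\theta_j+b]$ and $g_j$ elsewhere. The coupling above gives $E_fn_j=E_{g_0}n_j$. By (i′), both $g_j$ and $g^*$ differ from $f$ only on $J_j$, and there by at most $Cw^2$. Hence $\mathrm{KL}(P_f,P_{g_j})$ and $\mathrm{KL}(P_f,P_{g^*})$ are at most $Cnw^{4+D}=C(\epsilon')^{4+D}$. For small $\epsilon'$, the triangle inequality shows that $P_{g_j}$ and $P_{g^*}$ are at total variation distance at most $1/2$. Their locations differ by at least $\epsilon w$ and their sizes by at least $\epsilon w^2$, as required. □

**5. A procedure that attains the bounds.** We keep the reduction and the notation of (4.7). The procedure moves forward in time and measures more intensively where the data suggest that a peak is about to occur. Its tests are chosen so that Lemma 3 limits the number of such places for every outcome. We make no attempt to optimize constants.

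Fix a power of two $\ell_0\le(1-\kappa)/8$, and let $\ell_*$ be the power of two in $(h/2,h]$. For large $n$ we have $\ell_*\le\ell_0$. A *cell* is a closed dyadic interval $Q=[a,a+\ell]\subset I$ with $\ell_*\le\ell\le\ell_0$. We write $\ell_Q=\ell$ and $t_Q=a-\ell$. Cells of length $\ell_0$ are called *roots*. Let $A=\lceil60c+400/\kappa^2\rceil$, and let $\epsilon_0>0$ be a small constant. The design consists of three operations.

1. *Examination.* To examine a cell $Q$ of length $\ell$, take $\lceil\epsilon_0/(\delta\ell^2)\rceil$ measurements at each of the times $t_Q-\ell$ and $t_Q$. Denote their means by $U_Q$ and $Y_Q$. Every root is examined.

2. *Decision.* At time $t_Q$, compare $Q$ with each previously accepted cell $Q'$ of the same length in the same root, and put $m=(t_Q-t_{Q'})/\ell$. Accept $Q$ if and only if
$$|Y_Q-U_Q|\le5\ell^2 \tag{5.1}$$
and, for all such $Q'$,
$$cm^2-Am^{1+\gamma}\le4(Y_Q-Y_{Q'})/\ell^2\le m^2+Am^{1+\gamma}, \tag{5.2}$$
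$$m\le A\quad\text{or}\quad m\ell>\eta w. \tag{5.3}$$
Here $\eta$ is from Lemma 1(iii). Condition (5.3) is omitted when $k=1$.

3. *Refinement.* If $Q$ is accepted and $\ell>\ell_*$, examine both halves of $Q$. If $Q$ is accepted and $\ell=\ell_*$, take $\lceil\epsilon_0\delta^{-2}\rceil$ measurements at each of $k+1$ equidistant points of $Q$, including its endpoints. Let $p_Q$ be the polynomial of degree at most $k$ that interpolates their means.

The decision at time $t_Q$ uses only measurements already made, and it calls for new ones only at times not earlier than $t_Q$. Carrying out the measurements in order of time therefore gives an ordered design. Any unused measurements are taken at $x=1$ and ignored.

For part (c) we use an *unrestricted version*, with $D=\gamma=0$. It treats the lengths one after another, from $\ell_0$ down to $\ell_*$. At each length it accepts the $A$ examined cells with the largest $Y_Q$, or all of them if there are fewer. Operations 1 and 3 are unchanged.

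LEMMA 6. *For every outcome, at most $Cw^{-D}$ cells of each length are examined. If $\epsilon_0$ is small enough and $n$ is large, at most $n$ measurements are used.*

PROOF. For the first assertion it suffices to count accepted cells. The bound is immediate for the unrestricted version.

For the ordered design, apply Lemma 3 within each root to the integers $t_Q/\ell$ and the numbers $4Y_Q/\ell^2$. By (5.2), at most $C\ell^{-D}$ cells of length $\ell$ are accepted. This suffices if $k=1$, because then $\ell>w/2$.

If $k\ge2$, let $\ell'$ be the largest power of two not exceeding $\min(\ell_0,\eta w)$. The bound just obtained suffices for $\ell\ge\ell'$. An accepted cell of length $\ell<\ell'$ lies in an accepted cell of length $\ell'$. By (5.3), each of the latter contains at most $A+1$ accepted cells of length $\ell$. This proves the first assertion.

For large $n$, the total number of measurements is therefore at most

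$$C\epsilon_0w^{-D}\Big(\sum_\ell\delta^{-1}\ell^{-2}+\delta^{-2}\Big)\le C\epsilon_0w^{-D}\delta^{-2}=C\epsilon_0n,$$

where we used $\delta\le h^2$. The constant $C$ does not depend on $\epsilon_0$. □

Fix such an $\epsilon_0$. We may realize the experiment by assigning independent errors in advance to every batch of measurements that could be requested. Whether a cell is examined depends only on the batches of longer cells.

Choose nested cells $Q_\ell\ni\theta$, one of each length $\ell$. Then $\ell\le\theta-t_{Q_\ell}\le2\ell$. For a cell $Q$ of length $\ell$ put

$$m_Q=|t_Q-t_{Q_\ell}|/\ell,\qquad e_Q=\max\{|U_Q-g(t_Q-\ell)|,\ |Y_Q-g(t_Q)|\}.$$

The effect of the noise is summarized by

$$Z=\max_{Q\text{ examined}}\frac{e_Q^2}{\delta^{1/2}\ell_Q^3(1+m_Q)^{2\gamma}},\qquad\rho=\max(\ell_*,\delta^{1/2}Z).$$

LEMMA 7. *We have $EZ^4\le C$. Moreover, $Q_\ell$ is accepted for every length $\ell\ge\rho$.*

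PROOF. The eighth moment of a mean of $\nu$ errors is at most $C\nu^{-4}$. Thus $Ee_Q^8\le C\delta^4\ell_Q^8$. Since $e_Q$ is independent of the event that $Q$ is examined,

$$EZ^4\le C\sum_\ell\delta^2\ell^{-4}\,E\sum_{Q\text{ examined},\ \ell_Q=\ell}(1+m_Q)^{-8\gamma}.$$

The inner sum is bounded by a constant. For $\gamma=1/2$ it is dominated by a convergent series. For $\gamma=0$ we have $D=0$, and Lemma 6 applies. Hence $EZ^4\le C\delta^2h^{-4}\le C$.

For the second assertion we use induction from the root. Suppose that $\ell\ge\rho$ and that $Q=Q_\ell$ is examined. Every examined cell $Q'$ of length $\ell$ satisfies $e_{Q'}\le\ell^2(1+m_{Q'})^\gamma$. In particular $e_Q\le\ell^2$. Since $|g'(x)|\le|x-\theta|$,

$$|g(t_Q)-g(t_Q-\ell)|\le3\ell^2,\qquad|g'(t_Q)|\le2\ell,\qquad g(t_Q)\ge M-2\ell^2. \tag{5.4}$$

So $Q$ satisfies (5.1).

Let $Q'$ be a cell with which $Q$ is compared, so that $m=m_{Q'}\ge1$. Then $e_{Q'}\le2m^\gamma\ell^2$. Since $Q'$ satisfied (5.1),

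$$|g'(t_{Q'})|\le(5+4m^\gamma+\tfrac12)\ell\le10m^\gamma\ell. \tag{5.5}$$

Also $m\ell\le\theta-t_{Q'}\le\min(3m\ell,2\ell_0)$. Parts (i) and (ii) of Lemma 1, with (5.4) and (5.5), now give

$$cm^2-(60c+20)m^{1+\gamma}\le4(Y_Q-Y_{Q'})/\ell^2\le m^2+36m^{1+\gamma}.$$

This implies (5.2). If $k\ge2$ and $m\ell\le\eta w$, then Lemma 1(iii) and (5.5) give $\kappa m/2\le10m^{1/2}$. Hence $m\le A$, and (5.3) holds. Thus $Q$ is accepted.

In the unrestricted version, $Y_Q\ge M-3\ell^2$, while $Y_{Q'}\le M-\kappa(t_{Q'}-\theta)^2/2+\ell^2$ for every examined $Q'$ of length $\ell$. At most $1+2(8/\kappa)^{1/2}\le A$ cells, including $Q$, can therefore have $Y_{Q'}\ge Y_Q$. Again $Q$ is accepted. □

We first define pilot estimates, which remain useful when the cell containing the peak is lost at some stage. Let

$$\tilde M=\max_{Q\text{ examined}}\big(Y_Q-\ell_Q^2\big),$$

and let $\tilde\theta=t_Q$ for a maximizing cell. Ties, here and below, are broken by a fixed rule.

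LEMMA 8. *There is a constant $C_1=C_1(\kappa)$ such that $|\tilde\theta-\theta|\le C_1\rho$ and $|\tilde M-M|\le C_1\rho^2$.*

PROOF. Let $\ell$ be the smallest length with $\ell\ge\rho$, or $\ell=\ell_0$ if there is none. Then $\ell\le2\rho$. The cell $Q_\ell$ is examined, by Lemma 7 or because it is a root, and $e_{Q_\ell}\le\rho^{1/2}\ell^{3/2}\le4\rho^2$. By (5.4),

$$\tilde M\ge M-16\rho^2. \tag{5.6}$$

Now let $Q$ be any examined cell, and put $d=|t_Q-\theta|$. Since $(1+m_Q)\ell_Q\le d+3\ell_Q$, Young's inequality gives

$$e_Q\le\rho^{1/2}(d+3\ell_Q)^{3/2}\le\tfrac14\kappa d^2+\ell_Q^2+C\rho^2.$$

By (2.2), it follows that $Y_Q-\ell_Q^2\le M-\kappa d^2/4+C\rho^2$. Apply this to the maximizing cell and compare with (5.6). □

The final estimates are defined as follows. If no cell of length $\ell_*$ is accepted, put $(\hat\theta,\hat M)=(\tilde\theta,\tilde M)$. Otherwise let $Q$ be the accepted cell of length $\ell_*$ nearest to $\tilde\theta$. Let $\hat\theta$ maximize $p_Q$ on

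$$J=[\tilde\theta-C_1\ell_*,\ \tilde\theta+C_1\ell_*],$$

and let $\hat M$ be the point of $[\tilde M-C_1\ell_*^2,\ \tilde M+C_1\ell_*^2]$ nearest to $p_Q(\hat\theta)$.

PROOF OF THE UPPER BOUNDS. Suppose first that $\rho>\ell_*$, so that $\rho^2=\delta Z^2$. By Lemma 8 and the definition of the estimates,

$$|\hat\theta-\theta|\le2C_1\rho\le2C_1\rho^2/\ell_*\le CZ^2\delta/h,\qquad|\hat M-M|\le2C_1\rho^2\le CZ^2\delta. \tag{5.7}$$

Now suppose that $\rho=\ell_*$. Lemmas 7 and 8 show that $Q_{\ell_*}$ is accepted and that $\theta\in J$. The selected cell $Q$ is therefore within distance $2C_1\ell_*$ of $\theta$, and $J\subset[0,1]$ for large $n$.

The cells of length $\ell_*$ within that distance of $\theta$ form a nonrandom set of bounded cardinality. Let $\delta Z'$ be the largest absolute mean error among the batches assigned to these cells in operation 3, whether requested or not. Then $E(Z')^2\le C$.

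Let $p$ be the Taylor polynomial of degree $k$ of $g$ at $\theta$. By (2.1) and (4.7), $|g-p|\le C\delta$ and $|g'-p'|\le C\delta/h$ on $J\cup Q$. Lagrange's formula, applied to $p_Q-p$, then yields

$$\sup_J|p_Q-g|\le C(1+Z')\delta,\qquad\sup_J|p_Q'-g'|\le C(1+Z')\delta/h.$$

The first inequality bounds $|p_Q(\hat\theta)-M|$. The truncation defining $\hat M$ cannot increase this error, since its interval contains $M$ by Lemma 8. For the location, (2.2) and $p_Q(\hat\theta)\ge p_Q(\theta)$ give

$$\tfrac12\kappa(\hat\theta-\theta)^2\le(p_Q-g)(\hat\theta)-(p_Q-g)(\theta)\le|\hat\theta-\theta|\sup_J|p_Q'-g'|.$$

Therefore

$$|\hat\theta-\theta|\le C(1+Z')\delta/h,\qquad|\hat M-M|\le C(1+Z')\delta. \tag{5.8}$$

Square (5.7) and (5.8), and use $EZ^4\le C$ and $E(Z')^2\le C$. Uniformly over $\mathscr G_k(w)$, we obtain

$$E(\hat\theta-\theta)^2\le C\delta^2/h^2,\qquad E(\hat M-M)^2\le C\delta^2.$$

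This holds for the ordered design and, with $D=0$, for the unrestricted version. Together with the lower bounds of Section 4, it proves (4.8) and the theorem. □
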